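\documentclass[a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{protocol}{Protocol}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\bits{\{0,1\}}
\def\Cpas{C_{OT}^{\mathrm{pas}}}
\def\Cmal{C_{OT}^{\mathrm{mal}}}
\def\E{\mathbb{E}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}

\begin{document}

\title{On the Price of Malicious Security for Oblivious Transfer over Generalized Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The oblivious transfer (OT) capacity of a noisy channel is the best rate at which the channel can be turned into string OT. For a generalized erasure channel with erasure probability $p^*\ge 1/2$ it equals the Shannon capacity, against passive and malicious adversaries alike. For $p^*<1/2$ its value was unknown outside special cases, and so was whether the two adversary models give the same value. We show that in general they do not.

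First, if the non-erasure part of the channel has positive transition probabilities, then the passive OT capacity remains equal to the Shannon capacity on an explicit interval below $1/2$. For the binary symmetric erasure channel with crossover probability $q$, this covers all $p^*\ge 1/2-q(1-q)/2$. Second, if the matrix of the non-erasure part has at least two columns and they are linearly independent, then the malicious OT capacity is strictly below the Shannon capacity for every $p^*<1/2$. This holds for any number of rounds, and the only attack it uses is the alteration of one channel input.

The method also shows that malicious security reduces the rate of \emph{independent} bit OTs over the binary erasure channel with $1/2\le p^*\le 3/4$. At $p^*=1/2$ the rate drops from $0.5$ to less than $0.406$.
\end{abstract}

\section{Introduction}

Cr\'epeau and Kilian~\cite{CK88} discovered that a noisy channel suffices for information-theoretically secure oblivious transfer (OT), and hence for general two-party computation~\cite{Kil88}. In one-out-of-two string OT, Alice holds $S_0,S_1\in\bits^k$ and Bob holds a bit $c$. Bob must obtain $S_c$ and nothing about $S_{\overline c}$, and Alice must learn nothing about $c$. A \emph{passive} adversary follows the protocol and examines what it sees. A \emph{malicious} one may deviate in any way.

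\paragraph*{OT Capacity}
Nascimento and Winter~\cite{NW08} defined the OT capacity as the largest achievable string length per channel use. For erasure channels it was studied by Imai et al.~\cite{IMN06}. Upper bounds on the efficiency of OT from noisy resources were given in~\cite{AC13,WW10,RP14,TW15}. These bounds already hold for passive adversaries, so they cannot tell whether malicious security costs anything in rate.

\paragraph*{Generalized Erasure Channel}
A generalized erasure channel (GEC) erases its input with probability $p^*$ and otherwise applies a channel $W_0$. Its Shannon capacity is $(1-p^*)C(W_0)$. For $p^*\ge1/2$ this is also its OT capacity, as shown by Ahlswede and Csisz\'ar~\cite{AC13} for passive adversaries and by Pinto et al.~\cite{PDMN11} for malicious ones. For $p^*<1/2$, Ahlswede and Csisz\'ar achieved the rate $p^*C(W_0)$. Dowsley and Nascimento~\cite{DN14} achieved the same rate against malicious adversaries, and asked for the exact capacity in either model.

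The passive lower bound has since been improved. Suda, Watanabe and Yamaguchi~\cite{SWY24} and Suda and Watanabe~\cite{SW25} emulate further erasures by interaction. Koyama and Watanabe~\cite{KW26} avoid erasure emulation, and they determined the passive capacity of the ternary typewriter channel. Even so, the bounds did not meet for the binary symmetric erasure channel (BSEC) with $p^*<1/2$. This is the GEC in which $W_0$ is a binary symmetric channel with crossover probability $0<q<1/2$.

\paragraph*{Our contribution}
We show that the agreement between the two adversary models ends at $p^*=1/2$.

\begin{itemize}
\item Against passive adversaries, the OT capacity is exactly $(1-p^*)C(W_0)$ on an explicit interval below $1/2$, for every $W_0$ with positive entries (Theorem~\ref{thm:pas}). For the BSEC with $q=1/4$, for instance, this holds down to $p^*=13/32$.
\item Against malicious adversaries, the OT capacity is strictly smaller than $(1-p^*)C(W_0)$ for every $p^*<1/2$, whenever $W_0$ has at least two columns and they are linearly independent (Theorem~\ref{thm:mal}).
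\end{itemize}

The two capacities therefore differ on an interval for every BSEC, and for every $p^*<1/2$ when $W_0$ is the ternary typewriter channel (Corollary~\ref{cor:sep}). So the approach of~\cite{PDMN11,DN14}, which adds malicious security to a passive protocol at no loss of rate, cannot be extended to the best passive protocols. The gap that we certify is numerically very small, and we do not determine the malicious capacity itself.

Our upper bound method has two further consequences. Secure computation usually needs many independent OTs and not one long one~\cite{IKOPSW11}. Over the binary erasure channel with $p^*=1/2$, passive parties need two channel uses per bit OT, and we prove that malicious security requires asymptotically more than $2.46$ (Theorem~\ref{thm:batch}). We also show that the upper bound of Rao and Prabhakaran~\cite{RP14} is not tight for binary symmetric channels with $0.147\le q\le0.19$ (Corollary~\ref{cor:bsec}). Its tightness was raised as a question in~\cite{SW25}.

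\section{Preliminaries}

\subsection{Notation}
All alphabets are finite, $\log$ is to base 2, and $h$ is the binary entropy function. We write $\mathsf{SD}$ for statistical distance, $D(\cdot\|\cdot)$ for relative entropy, and $|v|$ for the Euclidean norm of a vector $v$. The restriction of a string $\bX$ to a set $F$ of positions is $\bX^F$. The \emph{type} of a string lists how often each symbol occurs in it.

The matrix of a channel $W:\mathcal X\to\mathcal Y$ has one row per input and one column per output. Its Shannon capacity is $C(W)$. The capacity-achieving output distribution $Q$ satisfies $D(W(\cdot|x)\|Q)\le C(W)$ for every $x$~\cite{CsK82}.

\subsection{Entropy and Extractors}
We use information reconciliation and privacy amplification in their standard form; see~\cite[Chapters 6 and 7]{TW23}.

\begin{lemma}\label{lem:hash}
Let $(U^L,V^L)$ be $L$ independent copies of $(U,V)$ and let $\eta>0$. The following hold with error $2^{-\Omega(L)}$, for public, independently chosen 2-universal hash functions.
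\begin{enumerate}
\item $U^L$ can be recovered from $V^L$ and a hash of $U^L$ of length $L(H(U|V)+\eta)$.
\item To an observer holding $V^L$ and any further $\lambda$ bits, a hash of $U^L$ of length $L(H(U|V)-\eta)-\lambda$ is uniform.
\end{enumerate}
\end{lemma}

The next estimates do not depend on the alphabet of the conditioning variable.

\begin{lemma}\label{lem:cont}
Suppose $\mathsf{SD}(P_{UV},P_{U'V'})\le\epsilon$, where $U,U'$ take values in $\mathcal U$. Then
\[
|H(U|V)-H(U'|V')|\le2\epsilon\log|\mathcal U|+2 .
\]
If $|\phi|\le1$, $a(v)=\E[\phi(U)|V=v]$ and $a'(v)=\E[\phi(U')|V'=v]$, then $\E|a(V)-a'(V)|\le4\epsilon$.
\end{lemma}

The first claim is a weak form of the Alicki--Fannes inequality~\cite{Win16}. The second follows from $P_V(a-a')=(P_Va-P_{V'}a')+(P_{V'}-P_V)a'$. Conditional distributions given events of probability zero are fixed arbitrarily.

\section{Security Model}\label{sec:model}

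\begin{definition}[Generalized Erasure Channel~\cite{AC13}]
A channel $W:\mathcal X\to\mathcal Y$ is a GEC if $\mathcal Y$ is the disjoint union of $\mathcal Y_0$ and a set $\mathcal Y^*$ of \emph{erasures} on which $W(y|x)$ is the same for all $x$. The total probability of $\mathcal Y^*$ is $p^*\in[0,1)$, and $W_0(y|x)=W(y|x)/(1-p^*)$ for $y\in\mathcal Y_0$.
\end{definition}

A protocol uses $W$ from Alice to Bob $n$ times. Before, between and after these uses, the parties may exchange any finite number of noiseless messages and toss finitely many private coins. The channel inputs $X_i$ may depend on earlier messages. The honest algorithms are defined on every history, and a party that aborts sends default symbols from then on.

We write $M$ for the noiseless transcript and $Y=(Y_1,\dots,Y_n)$ for the channel outputs. Alice's view $Z$ consists of her input, her coins and $M$; it determines every $X_i$. Bob's view $V$ consists of his input, his coins, $Y$ and $M$. Let $P_c$ and $\E_c$ refer to an honest execution with choice bit $c$ and independent uniform $S_0,S_1\in\bits^k$.

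\begin{definition}\label{def:pas}
A protocol is \emph{$\epsilon$-secure against passive adversaries} if the following hold for $c\in\bits$.
\begin{itemize}
\item (Correctness) Under $P_c$, Bob outputs $S_c$ with probability at least $1-\epsilon$.
\item (Security for Alice) Under $P_c$, $\mathsf{SD}(P_{S_{\overline c}V},P_{S_{\overline c}}P_V)\le\epsilon$.
\item (Security for Bob) The distributions of $Z$ under $P_0$ and $P_1$ are within statistical distance $\epsilon$.
\end{itemize}
\end{definition}

For malicious adversaries we take the usual simulation-based notion of statistical security, as in~\cite{CW08,PDMN11,DN14}. Up to a constant factor in $\epsilon$, it implies Definition~\ref{def:pas}. (A simulator for an honestly behaving Bob has to reproduce $S_c$, so it asks for $S_{\overline c}$ only with probability $O(\epsilon)$.) It also implies the following condition, which is the only additional property that Theorem~\ref{thm:mal} needs.
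\begin{itemize}
\item[(M)] For every strategy of Alice, the distributions of her view against an honest Bob with $c=0$ and with $c=1$ are within statistical distance $\epsilon$.
\end{itemize}

A rate $R$ is achievable if there is a sequence of protocols with $k/n\to R$ and $\epsilon\to0$. The suprema of achievable rates in the two models are $\Cpas$ and $\Cmal$. They satisfy $\Cmal\le\Cpas\le C(W)$~\cite{AC13}.

\section{OT Capacity of GEC}

The starting point is the following result.

\begin{theorem}[\cite{AC13,PDMN11,DN14}]\label{thm:old}
For a GEC with $p^*\ge\frac12$, $\Cmal=\Cpas=(1-p^*)C(W_0)$. For a GEC with $p^*<\frac12$, $\Cmal\ge p^*C(W_0)$.
\end{theorem}

Fix a capacity-achieving input distribution $P$ of $W_0$. Let $\mathcal X_+$ be its support and $Q_0$ its output distribution on $\mathcal Y_0$. Define
\[
\pi=\min_{x\in\mathcal X_+}P(x),\qquad
\omega=\sum_{y\in\mathcal Y_0}\prod_{x\in\mathcal X_+}W_0(y|x),\qquad
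Q_{\min}=\min_{y\in\mathcal Y_0}Q_0(y).
\]
If $W_0$ has positive entries, then $\omega>0$. For the BSEC, $\pi\omega=q(1-q)$.

\begin{theorem}\label{thm:pas}
For a GEC with $p^*\ge\frac12(1-\pi\omega)$, the OT capacity against passive adversaries is $\Cpas=(1-p^*)C(W_0)$.
\end{theorem}

\begin{theorem}\label{thm:mal}
Suppose that $|\mathcal Y_0|\ge2$ and that the columns of $W_0$ are linearly independent. Then for every $p^*<\frac12$,
\[
\Cmal\le(1-p^*)C(W_0)-\left(\frac{(1-2p^*)\,Q_{\min}\,C(W_0)}{60}\right)^4 .
\]
Hence for such channels $\Cmal$ equals the Shannon capacity if and only if $p^*\ge\frac12$.
\end{theorem}

The subtracted term is positive, since a matrix with at least two independent columns has no zero column and has two different rows. Some hypothesis on $W_0$ is necessary, because $W_0$ could itself contain erasures. When $2\le|\mathcal Y_0|\le|\mathcal X|$, almost every $W_0$ has positive entries and independent columns.

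\begin{corollary}\label{cor:sep}
We have $\Cmal<\Cpas=(1-p^*)C(W_0)$ in each of the following cases.
\begin{enumerate}
\item $W_0$ has positive entries and satisfies the hypothesis of Theorem~\ref{thm:mal}, and $\frac12(1-\pi\omega)\le p^*<\frac12$.
\item $W_0$ is the ternary typewriter channel, which adds a uniform element of $\bits$ to its input modulo 3, and $0\le p^*<\frac12$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first case combines Theorems~\ref{thm:pas} and~\ref{thm:mal}.

In the second case $W_0$ has determinant $1/4$, so Theorem~\ref{thm:mal} applies. Koyama and Watanabe~\cite[Corollary 2]{KW26} give a passively secure protocol for $W_0$ of rate $C(W_0)=\log3-1$, which begins by sending independent uniform inputs. Let Alice send such inputs over the GEC. Bob announces three disjoint random sets of positions: $\mathcal R_c$ with $(p^*-o(1))n$ non-erasures, $\mathcal R_{\overline c}$ with as many erasures, and $\mathcal R_2$ with $(1-2p^*-o(1))n$ non-erasures. The parties run the protocol of~\cite{AC13} on $(\mathcal R_0,\mathcal R_1)$ and that of~\cite{KW26} on $\mathcal R_2$. Given $c$, the two runs use independent data, so their strings can be concatenated. The total rate is $(1-p^*)C(W_0)$.
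\end{proof}

\subsection{Passive Adversaries}

We now prove Theorem~\ref{thm:pas}. We may assume $C(W_0)>0$ and $0<1-2p^*\le\pi\omega$, and only achievability has to be shown. Let $r=|\mathcal X_+|$.

As in~\cite{AC13}, Bob splits the positions into two sides. He has too few erasures to fill side $\overline c$, so he knows something about a few of its symbols. We move these symbols into the string that he is entitled to learn. To hide $c$, equally many symbols must move in the opposite direction, and Bob must know nothing about them although they were not erased.

To find such symbols, Alice forms groups that contain every input symbol exactly once. If all outputs of a group are equal, they say nothing about the order of its inputs. This is a variant of the erasure emulation of~\cite{CK88,AC13,SWY24}. In those protocols the relation between the inputs of a group is public, which wastes information. Here Alice sends only a hash of the grouping, and the grouping itself becomes key material. We will see that this recovers the whole loss.

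The constants $\rho_1,\rho_2,\sigma$ used below are defined in~\eqref{eq:const}. We ignore the rounding of hash lengths.

\begin{protocol}\label{prot}
\mbox{}
{\rm
\begin{enumerate}
\item (Parameter Setting) Fix $0<\theta<(1-2p^*)/\omega$, so that $\theta<\pi$. Fix a block length $\ell$ and a small $\eta>0$. Set $t=\lfloor\theta\ell\rfloor$ and $L=\lfloor(1-\eta)p^*n/(\ell-\omega t)\rfloor$.

\item (GEC Usage) Alice sends $n$ independent symbols with distribution $P$.

\item (Partitioning) Bob forms two sides, $0$ and $1$, of $L$ blocks each. A block is a list of $\ell$ positions. The first $t$ are its \emph{targets} and the others are its \emph{helpers}. He fills side $c$ with non-erasures. In each block of side $\overline c$ he privately \emph{flags} every target independently with probability $\omega$, and he puts non-erasures at the flagged targets and erasures everywhere else. Positions of each kind are drawn uniformly without repetition, and he aborts if they run out. He sends the lists of both sides to Alice.

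\item (Grouping) For each block Alice announces the pair $T$ consisting of the type of her inputs at the targets and their type at the helpers. The block is \emph{regular} if every symbol of $\mathcal X_+$ occurs in it at least $t$ times. A \emph{grouping} of a regular block gives each target its own $r-1$ helpers, so that the resulting group carries every symbol of $\mathcal X_+$ once. Alice picks a uniformly random grouping $J$. In an irregular block, $J$ makes each target a group by itself. For each side she sends a hash of its $L$ groupings, of length $L(\rho_1+\eta)$.

\item (Flagging) Bob recovers the groupings of side $c$. In a regular block of side $c$ he flags a target if all $r$ outputs of its group are equal. In an irregular block he flags every target independently with probability $\omega$. He announces the set $F$ of flagged targets of every block on both sides.

\item (Strings Transmission) For a block with inputs $\bX$, let $U$ be the inputs outside the groups of the flagged targets. Let $D_b$ consist of $(J,U)$ for all blocks of side $b$ and of $\bX^F$ for all blocks of side $\overline b$. For $b=0,1$, Alice sends a hash of $D_b$ of length $L(\rho_2+\eta)$. She also sends $S_b$ encrypted with a one-time pad, which is another hash of $D_b$, of length $k=L(\sigma-\rho_1-\rho_2-3\eta)$.

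\item (Output) Bob recovers $D_c$ and decrypts $S_c$.
\end{enumerate}
}
\end{protocol}

In the Partitioning step Bob needs on average $L(\ell-\omega t)\le(1-\eta)p^*n$ erasures. Since $\omega t/\ell<1-2p^*$, he needs on average $L(\ell+\omega t)\le(1-\eta)(1-p^*)n$ non-erasures. So he aborts with probability $2^{-\Omega(n)}$. The erasure pattern is independent of the inputs, and its distribution is invariant under permutations. Up to an error $2^{-\Omega(n)}$ we may therefore treat the lists as uniformly random and the $2L$ blocks as independent of each other and of the lists.

Write $\bY$ for the outputs of a block of side $c$. Write $\widetilde\bY$ for the outputs at the flagged targets of a block of side $\overline c$.

\begin{lemma}\label{lem:block}
The following hold for a block of side $c$, when $F$ is computed from the true grouping.
\begin{enumerate}
\item Given $(\bX,J)$, the targets are flagged independently with probability $\omega$. Hence $(\bX,T,J,F,U)$ has the same distribution on both sides.
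\item If the block is regular, then given $(T,J,F,U,\bY)$ the string $\bX$ is uniform on a set that does not depend on $\bY$, and $\bX^F$ is uniform among the strings of one type.
\end{enumerate}
\end{lemma}

\begin{proof}
A group of a regular block carries each symbol once. Its outputs are thus all equal with probability $\omega$, whatever the order of the symbols. The groups are disjoint, which proves the first claim. For irregular blocks it holds by construction.

A regular block has enough helpers of each symbol for a grouping to exist, and the number $N(T)$ of groupings depends only on $T$. For a grouping $j$ of $\mathbf x$,
\[
\Pr[\bX=\mathbf x,J=j,\bY=\mathbf y]=\frac{1}{N(T)}\prod_{i=1}^{\ell}P(x_i)W_0(y_i|x_i).
\]
Fix $(T,J,F,U,\bY)$. What remains undetermined is the order of the symbols within each flagged group. The only constraint on these orders is that $\bX^F$ has the type dictated by $T$ and $U$. The outputs of a flagged group are equal, so the product does not depend on the orders. All admissible orders are therefore equally likely. Each value of $\bX^F$ of the required type arises from $((r-1)!)^{|F|}$ of them.
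\end{proof}

We can now define
\begin{equation}\label{eq:const}
\begin{aligned}
\rho_1&=H(J|T,\bY),\\
\rho_2&=H(U|T,J,F,\bY)+H(\bX^F|F,\widetilde\bY),\\
\sigma&=H(J,U|T,F,\bX^F)+H(\bX^F|T,J,F,U,\bY).
\end{aligned}
\end{equation}

\paragraph{Correctness}
By Lemma~\ref{lem:hash} and the choice of $\rho_1$, Bob recovers the groupings of side $c$. His remaining uncertainty about $D_c$ is at most $\rho_2$ per pair of blocks, so he then recovers $D_c$. Both steps fail with probability $2^{-\Omega(n)}$.

\paragraph{Security for Bob}
Bob sends only the lists and the flags. The lists are uniformly random. By Lemma~\ref{lem:block}, given all of Alice's data, the flags on both sides are independent with probability $\omega$ each. Her view is thus independent of $c$, up to the probability of an abort or a decoding error.

\paragraph{Security for Alice}
Give Bob all of $D_c$. He then holds $(T,J,F,U,\bY)$ for each block of side $c$. For each block of side $\overline c$ he holds $(T,F,\bX^F)$, together with $\widetilde\bY$, which is only a noisy copy of $\bX^F$. The conditional entropy of $D_{\overline c}$ given these data is $\sigma$ per pair of blocks. He also receives $L(\rho_1+\rho_2+2\eta)$ bits of hash values that depend on $D_{\overline c}$. By Lemma~\ref{lem:hash}, the pad of $S_{\overline c}$ is $2^{-\Omega(n)}$-close to uniform given all this.

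\paragraph*{Maximizing the oblivious transfer rate}
We claim that
\begin{equation}\label{eq:rate}
\sigma-\rho_1-\rho_2\ge(\ell+\omega t)\,C(W_0)-O(\log\ell).
\end{equation}
Since $\theta<\pi$, a block is irregular with probability $2^{-\Omega(\ell)}$. Regularity is determined by $T$, and every variable takes $2^{O(\ell\log\ell)}$ values. So irregular blocks contribute $o(1)$ to any entropy conditioned on $T$, and we disregard them in the identities below.

Types have entropy $O(\log\ell)$. The second part of Lemma~\ref{lem:block} therefore gives
\begin{equation}\label{eq:small}
I(\bX^F;T,J,U,\bY|F)=O(\log\ell).
\end{equation}
It follows that the moved symbols contribute
\begin{equation}\label{eq:moved}
\begin{aligned}
H(\bX^F|T,J,F,U,\bY)-H(\bX^F|F,\widetilde\bY)
&\ge I(\bX^F;\widetilde\bY|F)-O(\log\ell)\\
&=\omega t\,C(W_0)-O(\log\ell).
\end{aligned}
\end{equation}
For the other terms we use~\eqref{eq:small} and the fact that $F$ is a function of $(J,\bY)$:
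\begin{align*}
&H(J,U|T,F,\bX^F)-H(J|T,\bY)-H(U|T,J,F,\bY)\\
&\qquad\ge H(J,U|T,F)-H(J,F,U|T,\bY)-O(\log\ell)\\
&\qquad=I(J,F,U;\bY|T)-H(F|T)-O(\log\ell).
\end{align*}
By Lemma~\ref{lem:block}, $\bX$ and $\bY$ are independent given $(T,J,F,U)$, and $H(F|\bX,J)=H(F|T)$. Also, $J$ and $\bY$ are independent given $\bX$. Hence
\[
I(J,F,U;\bY|T)=I(\bX,J,F;\bY|T)=I(\bX;\bY|T)+H(F|T).
\]
The other terms thus contribute at least $I(\bX;\bY|T)-O(\log\ell)=\ell C(W_0)-O(\log\ell)$. Together with~\eqref{eq:moved} this proves~\eqref{eq:rate}.

Let $n\to\infty$, then $\eta\to0$ and $\ell\to\infty$. We obtain the rate $p^*C(W_0)(1+\theta\omega)/(1-\theta\omega)$. As $\theta\omega\to1-2p^*$ this tends to $(1-p^*)C(W_0)$, which proves Theorem~\ref{thm:pas}.

\subsection{Protocols with Rate Close to the Shannon Capacity}

Protocol~\ref{prot} is not secure against a malicious Alice. Over the BSEC, if she secretly flips the input at a target of a regular block, its flag probability changes from $\omega$ to $1-\omega$ on side $c$ and stays $\omega$ on side $\overline c$. To show that such a weakness is unavoidable, we first find a property shared by all protocols of nearly optimal rate.

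In this subsection $W$ is any channel and $Q$ is its capacity-achieving output distribution. In an honest execution with independent inputs,
\begin{equation}\label{eq:factor}
\Pr[Z=z,Y=y]=\alpha(z)\,\beta(y,m)\prod_{i=1}^nW(y_i|x_i),
\end{equation}
where $m$ and the $x_i$ are determined by $z$. Here $\alpha(z)$ is the probability of Alice's input and coins if her messages in $m$ agree with her algorithm, and is zero otherwise. The factor $\beta(y,m)$ is the probability that Bob sends his messages in $m$ when he receives $y$ and Alice's messages in $m$. The same factorization shows that Bob's input and coins are independent of $Z$ given $(Y,M)$.

The next lemma limits how correlated inputs and outputs can be when they come from different executions with the same transcript. Its proof adapts the copying argument used for rectangle partitions in~\cite{KRV18,RZ19}.

\begin{lemma}\label{lem:recouple}
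Let $(Z,Y)$ be as in~\eqref{eq:factor}. Let $(Z',Y')$ be any pair such that $Z'$ is distributed as $Z$ and $(Y',M')$ as $(Y,M)$, where $M'$ and $X_i'$ are the transcript and inputs determined by $Z'$. Let $\psi:\mathcal X\times\mathcal Y\to\mathbb R$ satisfy $\sum_yQ(y)2^{\psi(x,y)}\le1$ for every $x$. Then
\[
\sum_{i}\E\,\psi(X_i',Y_i')+I(Z;Y|M)-I(Z';Y'|M')\le\sum_i\E\,D(W(\cdot|X_i)\|Q)\le nC(W).
\]
\end{lemma}

\begin{proof}
Let $\mu$ and $\mu'$ be the distributions of $(Z,Y)$ and $(Z',Y')$. Let
\[
\widetilde\mu(z,y)=\alpha(z)\beta(y,m)\prod_iQ(y_i).
\]
This is the distribution of an execution over a channel that ignores its input and outputs a sample of $Q$. In that execution each $Y_i$ is independent of $X_i$ and of the past. So $2^{\sum_i\psi(X_i,Y_i)}$ has expectation at most 1 under $\widetilde\mu$, and Jensen's inequality gives
\[
\sum_i\E\,\psi(X_i',Y_i')\le D(\mu'\|\widetilde\mu).
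\]
Put $\Lambda(z,y)=\log\big(\mu(z)\mu(y|m)/\widetilde\mu(z,y)\big)$. Then
\[
D(\mu\|\widetilde\mu)=I(Z;Y|M)+\E_\mu\Lambda,\qquad
D(\mu'\|\widetilde\mu)=I(Z';Y'|M')+\E_{\mu'}\Lambda .
\]
Now $\Lambda$ is a function of $z$ plus a function of $(y,m)$, so $\E_\mu\Lambda=\E_{\mu'}\Lambda$. Finally, $D(\mu\|\widetilde\mu)=\sum_i\E\,D(W(\cdot|X_i)\|Q)$ by~\eqref{eq:factor}.
\end{proof}

Fix a sequence of passively secure protocols with $\epsilon\to0$ and $k/n\to R$, and let $\Delta=C(W)-R$. By Fano's inequality, security for Alice and Lemma~\ref{lem:cont}, under $P_c$ we have
\begin{equation}\label{eq:fano}
H(S_c|Y,M)=o(n),\qquad H(S_{\overline c}|Y,M)\ge k-o(n).
\end{equation}
By security for Bob, $H(S_b|M)\ge k-o(n)$ then holds for both $b$, under both $P_0$ and $P_1$. Apply Lemma~\ref{lem:recouple} with $\psi=0$ and with $Z',Y'$ independent given $M'$. Under $P_c$ this gives
\begin{equation}\label{eq:basic}
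k-o(n)\le I(Z;Y|M)\le\sum_i\E_c\,D(W(\cdot|X_i)\|Q)\le nC(W).
\end{equation}

Let $f:\mathcal X\to\mathbb R^N$ and $g:\mathcal Y\to\mathbb R^N$ satisfy $|f|\le1$, $|g|\le1$ and $\sum_yQ(y)g(y)=0$. For $n$-tuples of $\mathbb R^N$-valued functions of $Z$, use the inner product
\[
\langle u,w\rangle=\frac1n\sum_i\E_1[u_i\cdot w_i]
\]
and its norm $\|\cdot\|$. We identify $f$ with the tuple $(f(X_i))_i$. Let $\widehat g_c$ be the tuple with entries $\widehat g_{c,i}=\E_c[g(Y_i)|Z]$, which are Alice's estimates of $g(Y_i)$ under the hypothesis that Bob chose $c$. By security for Bob, for both $c$,
\begin{equation}\label{eq:mean}
\langle f,\widehat g_c\rangle=\frac1n\sum_i\E_1\Big[f(X_i)\cdot\sum_yW(y|X_i)g(y)\Big]+o(1).
\end{equation}
We show that if $\Delta$ is small, then Alice's two estimates must be far apart.

\begin{lemma}\label{lem:main}
$\langle f,\widehat g_0+\widehat g_1\rangle\le\|f\|\,\|\widehat g_0-\widehat g_1\|+5\Delta^{1/4}+o(1)$.
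\end{lemma}

\begin{proof}
Fix an integer $d\ge1$ and draw $(Z,Y)$ from $P_1$. Given $Z$, draw $Y^{(1)},\dots,Y^{(d)}$ from $P_0(\cdot|Z)$, independently of each other and of $Y$. Each pair $(Z,Y^{(j)})$ is then $\epsilon$-close to $P_0$. Let $G=(M,Y^{(1)},\dots,Y^{(d)})$. Given $G$, draw a fresh $Z'$ from the conditional distribution of $Z$. The pair $(Z',Y)$ satisfies the hypothesis of Lemma~\ref{lem:recouple}, with $M'=M$.

\emph{Step 1: $G$ says little about $S_1$.} By~\eqref{eq:fano}, \eqref{eq:basic} and Lemma~\ref{lem:cont},
\[
I(Z;Y^{(j)}|S_0,M)=I(Z;Y^{(j)}|M)-I(S_0;Y^{(j)}|M)\le n\Delta+o(n)
\]
and
\[
H(S_1|S_0,M)\ge H(S_1|Y^{(1)},M)-H(S_0|Y^{(1)},M)\ge k-o(n).
\]
The $Y^{(j)}$ are independent given $Z$, so $I(Z;G|S_0,M)\le dn\Delta+o(n)$. Therefore $H(S_1|G)\ge k-dn\Delta-o(n)$.

\emph{Step 2: the inputs of $Z'$ are almost uncorrelated with $Y$.} We have the Markov chain $Z'-G-Z-Y$, so
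\begin{align*}
I(Z;Y|M)-I(Z';Y|M)&\ge I(Z;Y|G)\\
&\ge H(S_1|G)-H(S_1|Y,M)\ge k-dn\Delta-o(n).
\end{align*}
Let $\tau=\frac1n\sum_i\E[f(X_i')\cdot g(Y_i)]$. By Hoeffding's lemma, the function $\psi(x,y)=(\tau f(x)\cdot g(y)-\tau^2/2)\log e$ is allowed in Lemma~\ref{lem:recouple}. That lemma gives
\begin{equation}\label{eq:tau}
\tau^2\le2\ln2\,(d+1)\Delta+o(1).
\end{equation}

\emph{Step 3: comparing the two estimates.} Let $K$ act entrywise by $Ku=\E[\,\E[u|G]\,|Z]$. Then
\[
\langle Ku,w\rangle=\frac1n\sum_i\E\big[\E[u_i|G]\cdot\E[w_i|G]\big].
\]
So $K$ is self-adjoint with spectrum in $[0,1]$, and hence $\|2Kf-f\|\le\|f\|$. The Markov chain gives $\langle Kf,\widehat g_1\rangle=\tau$.

The average $\frac1d\sum_jg(Y_i^{(j)})$ is a function of $G$, and it estimates $\widehat g_{0,i}$ with mean square error at most $1/d$. The conditional expectation $\E[\widehat g_{0,i}|G]$ does at least as well. Therefore
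\[
\langle f-Kf,\widehat g_0\rangle=\frac1n\sum_i\E\big[f(X_i)\cdot(\widehat g_{0,i}-\E[\widehat g_{0,i}|G])\big]\le d^{-1/2}.
\]
Combining these facts with~\eqref{eq:tau},
\begin{align*}
\langle f,\widehat g_0+\widehat g_1\rangle
&=\langle2Kf-f,\widehat g_0-\widehat g_1\rangle+2\langle f-Kf,\widehat g_0\rangle+2\langle Kf,\widehat g_1\rangle\\
&\le\|f\|\,\|\widehat g_0-\widehat g_1\|+2d^{-1/2}+2\sqrt{2\ln2\,(d+1)\Delta}+o(1).
\end{align*}
If $\Delta=0$, let $d$ be arbitrarily large. If $\Delta\ge(2/5)^4$, the lemma holds because its left side is at most 2. Otherwise take $d=\lceil\Delta^{-1/2}\rceil$. Then $(d+1)\Delta\le1.32\,\Delta^{1/2}$, and the two error terms add up to less than $5\Delta^{1/4}$.
\end{proof}

\subsection{Malicious Adversaries}

We return to a GEC. Here $Q$ equals $(1-p^*)Q_0$ on $\mathcal Y_0$, and
\[
D(W(\cdot|x)\|Q)=(1-p^*)D(W_0(\cdot|x)\|Q_0).
\]
Condition (M) forces Alice's two estimates to be close: they can differ only through her belief about whether the position was erased.

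\begin{lemma}\label{lem:attack}
Suppose that the columns of $W_0$ are linearly independent and that the protocols satisfy {\rm(M)}. Let $g$ vanish on $\mathcal Y^*$, and put $v(x)=\sum_{y\in\mathcal Y_0}W_0(y|x)g(y)$. Then $\|\widehat g_0-\widehat g_1\|\le\|v\|+o(1)$.
\end{lemma}

\begin{proof}
Fix a position $i$. For a single output symbol $b$, let
\[
\nu_c(z,b)=\alpha(z)\sum_{y:\,y_i=b}\beta_c(y,m)\prod_{j\ne i}W(y_j|x_j),
\]
where $\beta_c$ is the factor in~\eqref{eq:factor} for choice bit $c$. Thus $P_c(Z=z,Y_i=b)=W(b|x_i)\nu_c(z,b)$. Let $e_c(z)=P_c(Z=z,Y_i\in\mathcal Y^*)$.

Consider the Alice who runs the honest algorithm, except that she feeds a fixed symbol $x$ into the $i$-th channel use. She obtains the view $z$ with probability
\[
\sum_bW(b|x)\nu_c(z,b)=e_c(z)+(1-p^*)\sum_{b\in\mathcal Y_0}W_0(b|x)\nu_c(z,b).
\]
For $b\in\mathcal Y_0$, define
\[
\xi(z,b)=(1-p^*)\big(\nu_0(z,b)-\nu_1(z,b)\big)+e_0(z)-e_1(z).
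\]
The rows of $W_0$ sum to 1, so (M) says that $\sum_z|\sum_bW_0(b|x)\xi(z,b)|\le2\epsilon$ for every $x$. Since $W_0$ has a left inverse, $\sum_{z,b}|\xi(z,b)|=O(\epsilon)$, with a constant that depends only on $W_0$.

Returning to the honest execution, we have
\[
P_0(z)\widehat g_{0,i}(z)-P_1(z)\widehat g_{1,i}(z)
=\big(e_1(z)-e_0(z)\big)v(x_i)+\sum_{b\in\mathcal Y_0}W_0(b|x_i)\xi(z,b)g(b).
\]
Also $|e_1(z)-e_0(z)|\le\max\{P_0(z),P_1(z)\}$ and $\sum_z|P_0(z)-P_1(z)|\le2\epsilon$. Dividing by $P_1(z)$, we obtain
\[
|\widehat g_{0,i}-\widehat g_{1,i}|\le|v(X_i)|+\delta_i,\qquad \delta_i\ge0,\quad\E_1\delta_i=O(\epsilon).
\]
The left side is at most 2, so we may take $\delta_i\le2$. Then $\E_1\delta_i^2=O(\epsilon)$ uniformly in $i$, and the triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mal}]
Let $R$ be achievable against malicious adversaries. For $y\in\mathcal Y_0$, let $g(y)=(\mathbf 1_y-Q_0)/\sqrt2\in\mathbb R^{\mathcal Y_0}$, where $\mathbf 1_y$ is the unit vector at $y$. Let $g=0$ on $\mathcal Y^*$. Take $f=v$, that is, $f(x)=(W_0(\cdot|x)-Q_0)/\sqrt2$.

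By~\eqref{eq:mean}, $\langle f,\widehat g_0+\widehat g_1\rangle=2(1-p^*)\|v\|^2+o(1)$. Lemmas~\ref{lem:main} and~\ref{lem:attack} then give
\[
(1-2p^*)\|v\|^2\le5\Delta^{1/4}+o(1).
\]
Bounding relative entropy by the $\chi^2$-divergence,
\[
D(W_0(\cdot|x)\|Q_0)\le\frac{2\log e}{Q_{\min}}|v(x)|^2\le\frac{3}{Q_{\min}}|v(x)|^2 .
\]
So~\eqref{eq:basic} implies $\|v\|^2\ge Q_{\min}R/3-o(1)$, and therefore
\[
\Delta\ge\big((1-2p^*)Q_{\min}R/15\big)^4 .
\]
This proves the bound if $R\ge C(W_0)/4$. Otherwise $\Delta>C(W_0)/4$, which also suffices because $Q_{\min}C(W_0)\le(\log|\mathcal Y_0|)/|\mathcal Y_0|<1$. The last statement of the theorem follows with Theorem~\ref{thm:old}.
\end{proof}

For the BSEC the bound takes a simpler form. Lemma~\ref{lem:main} also limits how far Theorem~\ref{thm:pas} can be extended.

\begin{corollary}\label{cor:bsec}
For the BSEC with $0\le p^*<\frac12$ and $0<q<\frac12$,
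\[
\Cmal\le(1-p^*)(1-h(q))-\big((1-2p^*)(1-2q)/5\big)^4 .
\]
Moreover, $\Cpas$ can equal the Shannon capacity only if
\begin{equation}\label{eq:nec}
2(1-p^*)^2(1-2q)^2\le p^*+4(1-p^*)q .
\end{equation}
\end{corollary}

\begin{proof}
Write the symbols as $\pm1$ and the erasure as $0$, and take $f(x)=x$ and $g(y)=y$. Then $\|f\|=1$, $\|v\|=1-2q$ and $\langle f,\widehat g_c\rangle=(1-p^*)(1-2q)+o(1)$. The first claim follows from Lemmas~\ref{lem:main} and~\ref{lem:attack}.

For the second claim, the numbers $1-X_i\widehat g_{c,i}$ are nonnegative, so
\[
(\widehat g_{0,i}-\widehat g_{1,i})^2\le(1-X_i\widehat g_{0,i})^2+(1-X_i\widehat g_{1,i})^2 .
\]
By Jensen's inequality, each term on the right has expectation at most $\E_c(1-X_iY_i)^2+O(\epsilon)=p^*+4(1-p^*)q+O(\epsilon)$. Now apply Lemma~\ref{lem:main} with $\Delta\to0$.
\end{proof}

For small $q$, condition~\eqref{eq:nec} reads $p^*\ge\frac12-\frac43q-O(q^2)$. So the interval in Theorem~\ref{thm:pas}, of width $q(1-q)/2$, has the right order.

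For $p^*=0$, condition~\eqref{eq:nec} reads $q\ge(3-\sqrt5)/4>0.19$. By comparison, the bound of Rao and Prabhakaran~\cite{RP14} for a single use $X\to Y$ of the channel is
\[
\Cpas\le\max_{P_X}\min_{A-X-Y}\big[I(X;A|Y)+I(X;Y|A)\big].
\]
The bracket equals $I(X;Y)+I(A;X)-2I(A;Y)$. For the binary symmetric channel, $I(A;Y)\le(1-2q)^2I(A;X)$~\cite{AG76}. Their bound thus equals the Shannon capacity whenever $(1-2q)^2\le\frac12$, and so it is not tight for $0.147\le q\le0.19$.

\section{Independent Bit OTs over the Erasure Channel}

We now consider protocols that realize $k$ bit OTs, each with its own choice bit, from $n$ uses of the binary erasure channel. Passive parties reach the rate $k/n\to\min\{p^*,1-p^*\}$, by spending one erasure and one non-erasure on each OT. By Theorem~\ref{thm:old}, a single string OT can be obtained at this rate against malicious adversaries too. For independent OTs this is not always possible.

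\begin{theorem}\label{thm:batch}
Let $0<p^*\le\frac34$. Suppose a sequence of protocols over the binary erasure channel realizes $k$ independent bit OTs against malicious adversaries, with error $\epsilon\to0$ and $k/n\to R$. Then
\[
R\le(1-p^*)\,h(p^*/2).
\]
For $\frac12\le p^*\le\frac34$ this is strictly less than the passive rate $1-p^*$.
\end{theorem}

\begin{proof}
Write the inputs as $\pm1$ and the erasure as $0$, and let $s=1-p^*=C(W)$.

We reverse the direction of the OTs, in the manner of~\cite{WW06}. Bob uses a uniform choice vector $B\in\bits^k$. For a bit $c$, Alice picks a uniform $A\in\bits^k$ and inputs the pair $(A_j,A_j\oplus c)$ to the $j$-th OT. In this proof $P_c$ denotes this execution. Let $K_0$ be Bob's output vector and let $K_1=K_0\oplus B$; both are functions of his view $V$. Under $P_c$ we have $K_c=A$ with probability $1-O(\epsilon)$, and $B$ is hidden from Alice. Hence
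\begin{equation}\label{eq:rev}
H(K_c|Z)=o(n),\qquad H(K_{\overline c}|Z)\ge k-o(n).
\end{equation}

With ideal OTs, any Bob receives uniform bits, whatever $c$ is. So the view of any malicious Bob changes by $O(\epsilon)$ in statistical distance when $c$ changes. Consider the Bob who behaves honestly, except that he treats the $i$-th output as an erasure while remembering it. His run is distributed as an honest one conditioned on $Y_i=0$, and independently of it he learns $X_i$ with probability $s$. In an honest run with $Y_i\ne0$, the input $X_i$ is a function of $V$. It follows that
\begin{equation}\label{eq:leak}
\text{the distributions of $(V,X_i)$ under $P_0$ and $P_1$ are $O(\epsilon)$-close.}
\end{equation}

Draw $(Z,V)$ from $P_1$. Given $V$, draw a fresh $Z^\circ$ from $P_0(\cdot|V)$, or from $P_1(\cdot|V)$ if $P_0(V)=0$. Then $Z^\circ$ contains the transcript $M$, and $(Z^\circ,V)$ is $O(\epsilon)$-close to $P_0$. Given $Z^\circ$, draw a fresh $Y'$ from the conditional distribution of $Y$. The pair $(Z,Y')$ satisfies the hypothesis of Lemma~\ref{lem:recouple}.

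We have $I(Z;Y|M)=I(Z;V|M)$ and the Markov chain $Y'-Z^\circ-V-Z$. By~\eqref{eq:rev} and Lemma~\ref{lem:cont},
\[
I(Z;Y|M)-I(Z;Y'|M)\ge I(Z;V|Z^\circ)\ge H(K_1|Z^\circ)-H(K_1|Z)\ge k-o(n).
\]
Lemma~\ref{lem:recouple} with $\psi(x,y)=\log(1+sxy)$ now gives
\begin{equation}\label{eq:batch}
\sum_i\E\log(1+sX_iY_i')\le ns-k+o(n).
\end{equation}

It remains to bound $\E[X_iY_i']$ from below. By the Markov chain, it equals $\E\big[\E[X_i|V]\,\E[Y_i|Z^\circ]\big]$. Let $\widehat x=\E_0[X_i|V]$ and $a=P_0(Y_i\ne0|Z)$, so that $\E_0[Y_i|Z]=aX_i$ and $\E_0a=s$. By~\eqref{eq:leak} and Lemma~\ref{lem:cont},
\[
\E[X_iY_i']=\E_0[\widehat x\,aX_i]+O(\epsilon).
\]
Let $\chi$ be the indicator of $Y_i=0$, let $\zeta^2=\E_0[\chi\widehat x^2]$, and let $\gamma^2$ be the variance of $a$. When $\chi=0$ we have $\widehat x=X_i$. Therefore
\begin{align*}
\E_0[\widehat x\,aX_i]&=\E_0[(1-\chi)a]+s\,\E_0[\chi\widehat xX_i]+\E_0[\chi\widehat x\,(a-s)X_i]\\
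&\ge(s^2+\gamma^2)+s\zeta^2-\zeta\gamma\ \ge\ s^2,
\end{align*}
where the last step uses $s\ge\frac14$. Since $\Pr[Y_i'\ne0]=s$,
\begin{align*}
\E\log(1+sX_iY_i')&=\frac s2\log(1-s^2)+\frac{\E[X_iY_i']}2\log\frac{1+s}{1-s}\\
&\ge s\big(1-h(p^*/2)\big)-O(\epsilon).
\end{align*}
Substituting this into~\eqref{eq:batch} proves the theorem.
\end{proof}

\section{Conclusions}

For channels whose non-erasure part has positive entries and at least two columns, all linearly independent, the erasure probability $1/2$ is the exact threshold for reaching the Shannon capacity against malicious adversaries. Passive parties reach it on a larger interval. Malicious security therefore costs a constant fraction of the rate on that part of the interval which lies below $1/2$. The cause is a single altered input, an attack too small for tests of typicality to detect.

The exact malicious capacity of these channels for $p^*<1/2$ remains open. Its distance from the Shannon capacity is $\Omega((1-2p^*)^4)$ by Theorem~\ref{thm:mal} and $O(1-2p^*)$ by~\cite{DN14}. Also open are the passive capacity below the interval of Theorem~\ref{thm:pas}, and the best rate of maliciously secure independent OTs over the erasure channel.

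\end{document}
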